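# Polynomiality of complementary pivoting in the Kojima-Megiddo-Mizuno neighborhood, with a square-root dependence on the handicap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno proves that the Kojima-Megiddo-Mizuno algorithm solves a linear program, or excludes optimal solutions from a given box, in polynomially many Newton iterations. We ask whether the Newton direction can be replaced by a complementary pivot while the wide neighborhood and the step rule are kept. With a random starting point it can, even without monotonicity. Consider a linear complementarity problem of order $n$ with a $P_*(\kappa)$ matrix. In exact arithmetic, our algorithm finds an approximate solution or excludes solutions from the box after an expected $O(n^2\sqrt{1+\kappa}\,L')$ principal pivots, where $L'$ is logarithmic in the data, the accuracy and a bound on $\kappa$. A variant needs an expected $O(n\sqrt{1+\kappa}\,L')$ rank-one updates. For neither algorithm can the exponent of $\kappa$ be lowered. A restart rule replaces $\kappa$ by a given bound on the handicap of an unknown row scaling, at a cost polynomial in $n$ and in the logarithm of the range of the scaling.

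**Key Words:** Linear Complementarity, Sufficient Matrix, Complementary Pivoting, Infeasible Interior Point.

**Abbreviated Title:** Polynomiality of pivoting for sufficient LCP.

## 1 Introduction

The infeasible interior-point algorithm of Kojima, Megiddo and Mizuno [11] repeats two operations. It solves a Newton system, and it moves along the solution as far as a wide neighborhood of the path of centers permits. Mizuno [15] shows that, from a suitable start, $O(n^2L)$ iterations either solve a linear program or prove that a prescribed box contains no optimal solution. He also gives an $O(nL)$-iteration variant.

The neighborhood is wide enough to contain a staircase in each plane $(x_j,z_j)$. Suppose that every pair moves along such a staircase and turns when it meets the boundary. Then an iteration is just a complementary pivot. Is the algorithm still polynomial, and does the answer depend on the orthogonality of primal and dual displacements used in [15]? We show that it is polynomial in expectation and that neither orthogonality nor monotonicity is needed.

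The natural setting is therefore the linear complementarity problem

$$\text{(LCP)}\qquad z=Mx+q,\quad x\ge0,\quad z\ge0,\quad x^Tz=0 .$$

Write $a^\pm=\max\{\pm a,0\}$. The $n\times n$ matrix $M$ belongs to $P_*(\kappa)$ if

$$\sum_j\big(u_j(Mu)_j\big)^-\le(1+4\kappa)\sum_j\big(u_j(Mu)_j\big)^+\quad\text{for all }u. \tag{1}$$

The least such $\kappa\ge 0$ is the handicap of $M$. It is finite exactly for the sufficient matrices [19], and it can be exponential in the input length [10]. Linear and convex quadratic programs have $\kappa=0$.

Kojima, Megiddo, Noma and Yoshise [12] solve such problems in $O((1+\kappa)\sqrt nL)$ Newton iterations, and Potra and Sheng [18] treat infeasible starts. Ma, Végh and Vladu [14] obtain a square-root dependence, with $O(n^{9/8}\sqrt{1+\kappa})$ Newton iterations for each halving of the gap. E.-Nagy and Végh [5] replace $\kappa$ by the best handicap attainable through scaling, using the ellipsoid method.

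Much less is known for pivoting. The criss-cross method is finite on sufficient matrices [4], and Lemke's algorithm [13] can be exponential on P-matrices [16]. Polynomial bounds hold for special classes such as K-matrices and matrices with a known $n$-step vector [6, 17]. For linear programming, Kelner and Spielman [9] give a randomized polynomial simplex algorithm based on perturbation and rescaling, and Bach, Black, Huiberts and Kafer [1] analyze random bound perturbations. We know of no earlier polynomial bound for a pivoting method on $P_*(\kappa)$ with $\kappa>0$.

Sections 2 and 3 give such a bound. In Section 4 we construct a variant with an expected $O(n\sqrt{1+\kappa})$ iterations for each halving of the gap. Each iteration is a rank-one update instead of a Newton solve, so this improves on the count of [14] quoted above, at the price of randomization. Section 5 gives a lower bound, and Section 6 treats row scalings.

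Tracing the solution of a piecewise linear system goes back to [8, 13], and piecewise linearization on geometric scales is used in [7]. Random breakpoints play the part of the perturbations in [1, 9]. That the handicap bounds the square of a linearized response is familiar from [12, 14]. Our main step is to combine this bound, for two indices at a time, with two one-dimensional averages.

We assume exact arithmetic and uniformly distributed random real numbers. The results do not bound Lemke's algorithm on (LCP) itself, and they do not remove the handicap.

## 2 A polynomial pivoting algorithm

Let $M\in P_*(\kappa)$. We look for a solution with $\|x\|_\infty\le\rho$, without assuming that one exists. Given tolerances $\epsilon,\epsilon_p>0$ and any bound $\bar\kappa\ge\kappa$, put

$$\mu^*=\min\Big\{\frac{\epsilon}{2n},\ \frac{\rho\epsilon_p}{3n(1+4\bar\kappa)}\Big\},\qquad \mu^1=16\rho^2\|M\|_\infty+4\rho\|q\|_\infty+16n\mu^*,\qquad L'=\log_2\frac{\mu^1}{\mu^*}.$$

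Here $\|M\|_\infty$ is the largest absolute row sum.

A P-matrix is one for which every $u\ne0$ has an index with $u_j(Mu)_j>0$. Choose $\eta\in[0,\mu^*/\rho^2]$ so that $\bar M=M+\eta I$ is a P-matrix. By (1), any positive $\eta$ will do, and $\bar M$ again belongs to $P_*(\kappa)$. Throughout, $w$ denotes $\bar Mx+q$.

**Algorithm A**

**Step 1:** Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1)$, and let $\omega_j=2^{1+U_j}\rho$. Set $x=\omega$, $\mu=\mu^1$ and $B=\emptyset$.

**Step 2:** Let $z_j=\max\{w_j,\mu/x_j\}$ for each $j$. Stop if $\mu=\mu^*$ or
$$\rho\|z-Mx-q\|_1>(1+4\bar\kappa)(x^Tz+n\mu^*). \tag{2}$$

**Step 3:** Solve $\bar M_{BB}\Delta x_B=-w_B$, and let $\Delta x_j=0$ for $j\notin B$.

**Step 4:** Move to $(x+\alpha\Delta x,(1-\alpha)\mu)$ with the largest $\alpha\le1-\mu^*/\mu$ for which
$$\mu\le x_jw_j\le2\mu\qquad(j=1,\dots,n) \tag{3}$$
holds along the whole step. The lower inequality is omitted when $j\notin B$ and $x_j=\omega_j$.

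**Step 5:** If $\mu>\mu^*$, let $j$ be the blocking index. Remove $j$ from $B$ if it is in $B$, and insert it otherwise. Go to Step 2.

We call Step 5 a pivot. During a step, $w_j/\mu$ is constant for $j\in B$ and $x_j$ is constant for $j\notin B$. Hence Step 4 is an ordinary ratio test, and an iteration costs $O(n^2)$ operations.

Each $(x,z)$ is an infeasible interior point with $x_jz_j\ge x^Tz/(2n)$. Until (2) holds, its residual is at most a fixed multiple of $x^Tz$. These are the conditions that define the neighborhood of [11]. Criterion (2) is the counterpart of the additional stopping criterion of [15].

**Theorem 2.1** *Let $M\in P_*(\kappa)$. With probability one, Algorithm A is well defined and terminates. The expected number of pivots is at most*
$$2n^2\sqrt{1+4\kappa}\;L'.$$
*If (2) holds at termination, (LCP) has no solution with $\|x\|_\infty\le\rho$. Otherwise the last iterate satisfies $x^Tz\le\epsilon$ and $\|z-Mx-q\|_1\le\epsilon_p$.*

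**Corollary 2.2** *Let $M$ be sufficient with handicap $\kappa$, and let $M$ and $q$ be integral with input length $L$. Run Algorithm A without (2), with suitable $\rho=2^{O(L)}$ and $\mu^*=2^{-O(L)}$. An expected $O(n^2\sqrt{1+\kappa}\,L)$ pivots and one rounding step produce an exact solution or show that none exists. No bound on $\kappa$ has to be known.*

Algorithm A is Lemke's algorithm for bounded variables, applied after the columns have been repeated. Substitute
$$x_j=\omega_j-\sum_{l\ge1}\bar x_{jl},\qquad 0\le\bar x_{jl}\le2^{-l}\omega_j,$$
and pair $\bar x_{jl}$ with the function $2^l\mu/\omega_j-w_j$. Then $\mu$ is the artificial variable, $(2^l/\omega_j)$ is the covering vector, and the complementarity conditions are the relations (4) below.

## 3 Proof of the Theorem

For $\omega>0$, write $\xi_l=2^{-l}\omega$. The staircase $S(\omega)$ in the $(x,s)$ plane consists of the vertical ray $\{\omega\}\times(-\infty,2/\omega]$ and the pieces

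$$[\xi_l,2\xi_l]\times\{1/\xi_l\},\qquad\{\xi_l\}\times[1/\xi_l,2/\xi_l]\qquad(l\ge1).$$

Every corner has $x\in2^{\mathbb Z}\omega$ and $xs=c$ with $c\in\{1,2\}$. We call $c$ its type. The iterates satisfy

$$(x_j,w_j/\mu)\in S(\omega_j)\qquad(j=1,\dots,n), \tag{4}$$

on a horizontal piece for $j\in B$ and on a vertical piece for $j\notin B$. Indeed, the start has $x_jw_j\le\mu^1$, so every pair lies on its ray. Condition (3) keeps a pair on its piece, and Step 5 passes to the adjacent piece.

Call a plane set *nonincreasing* if $(a-a')(b-b')\le0$ for any two of its points $(a,b)$ and $(a',b')$. Staircases and positive branches of hyperbolas are examples. The definition of a P-matrix, applied to $x-x'$, gives the first lemma.

**Lemma 3.1** *(a) At most one $x$ has all its pairs $(x_m,w_m)$ in prescribed nonincreasing sets. (b) If $x\ne x'$ both meet the prescriptions for all $m\ne i$, then $(x_i-x_i')(w_i-w_i')>0$.*

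**Lemma 3.2** *With probability one, no solution of (4) with $\mu>0$ has two indices at corners. In that case $\mu$ decreases strictly in every iteration.*

**Proof:** If $i$ and $j$ are at corners of types $c$ and $c'$, then $\mu=x_iw_i/c=x_jw_j/c'$. This is a nontrivial polynomial equation in $x$, because $\bar M_{ii}>0$ and $x_jw_j$ has no term $x_i^2$. So $x$ lies in a null set. Each $\omega_m$ equals $2^lx_m$ or $2^l\mu/w_m$ for some $l$. Hence $\omega$ lies in one of countably many smooth images of null sets.

No index is at a corner initially, so the first step is positive. At a pivot on $j$, the old and the new set $B$ define two lines through the current point, both parametrized by $\mu$. For slightly larger $\mu$, the old line solves (4) with $j$ in the interior of its old piece. On the new line, the constraint of the corner is linear in $\mu$ and is now tight. If it held for slightly larger $\mu$, we would have a second solution of (4), contrary to Lemma 3.1(a). So it holds strictly for slightly smaller $\mu$. □

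To count pivots, fix $j$ and $c$, and replace the $j$th staircase by the hyperbola through its corners of type $c$:

$$x\in(0,4\rho]^n,\qquad x_jw_j=c\mu,\qquad(x_m,w_m/\mu)\in S(\omega_m)\quad(m\ne j). \tag{5}$$

This system does not involve $\omega_j$. It has at most one solution for each $\mu$, and it holds at every pivot on $j$ of type $c$.

For $\mu\ge\mu^*$ only finitely many pieces can occur, since $w$ is bounded. Thus the solution sets below are semialgebraic. We use the standard fact that the domain of a semialgebraic function of one variable splits into finitely many points and open intervals, on each of which the function is smooth and either constant or strictly monotone.

Given a solution of (5), let $H$ be the set of indices $m\ne j$ that lie in the interior of a horizontal piece. For $i\in H\cup\{j\}$, define $u=u^i$ by

$$u_m=0\ \ (m\notin H\cup\{j\}),\qquad(\bar Mu)_m=\delta_{mi}w_m\ \ (m\in H),\qquad(\bar Mu)_j+\frac{w_j}{x_j}u_j=\delta_{ji}w_j. \tag{6}$$

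The system is nonsingular because $\bar M$ is a P-matrix. All products $u_m(\bar Mu)_m$ with $m\ne i,j$ vanish.

For $i=j$, the remaining product is $x_jw_j\,p(1-p)$, where $p=u_j^j/x_j$. It must be positive, so

$$0<u_j^j/x_j<1. \tag{7}$$

For $i\in H$, put $\sigma_i=u_i^i/x_i$. The two remaining products are

$$u_i^i(\bar Mu^i)_i=x_iw_i\sigma_i,\qquad u_j^i(\bar Mu^i)_j=-c\mu\,(u_j^i/x_j)^2,$$

and so $\sigma_i>0$. Call the solution, or a pivot made at it, *$K$-regular* if

$$-u_j^i(\bar Mu^i)_j\le K\,u_i^i(\bar Mu^i)_i\qquad\text{for all }i\in H. \tag{8}$$

By (1), every solution is $(1+4\kappa)$-regular. Since $x_iw_i\le2\mu$, condition (8) implies

$$|u_j^i|/x_j\le\sqrt{2K\sigma_i/c}\le\sqrt{K/(2c)}\,(1+\sigma_i). \tag{9}$$

The number $\sigma_i$ has no useful pointwise bound. The next lemma bounds its average for every P-matrix.

**Lemma 3.3** *Fix $\mu$, $j$, $c$, an index $i\ne j$, and all $\omega_m$ with $m\ne i,j$. Let $Y_i=1+\sigma_i$ if (5) has a solution with $i\in H$, and let $Y_i=0$ otherwise. Then the mean of $Y_i$ over $\omega_i$ is at most $1$.*

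**Proof:** In (5), replace the condition on index $i$ by $\mu\le x_iw_i\le2\mu$. The new system does not involve $\omega_i$. By Lemma 3.1(b), its solutions form a family $x(v)$, indexed by $v=w_i$ in a set $I$, and $x_i(v)$ is strictly increasing.

Apart from finitely many points, $I$ consists of intervals on which $x(v)$ is smooth and each index $m\ne i,j$ stays in the interior of one piece or at one corner. There the vector $v\,dx/dv$ satisfies (6), with $i$ counted in $H$. Consequently

$$\frac{d\log(vx_i(v))}{d\log v}=1+\sigma_i .$$

If $Y_i>0$, the solution of (5) is $x(v)$ for some $v\in2^{\mathbb Z}\mu/\omega_i$. On the scale $\log_2v$, this set is a uniformly shifted integer lattice. Hence

$$E\,Y_i\le\int_I(1+\sigma_i)\,d\log_2v=\int_Id\log_2(vx_i(v))\le1,$$

because $vx_i(v)$ is increasing and takes values in $[\mu,2\mu]$. □

**Lemma 3.4** *For any P-matrix $\bar M$ and any $K\ge1$, the expected number of $K$-regular pivots is at most $2n^2\sqrt K\,L'$.*

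**Proof:** Fix $j$, $c$ and all $\omega_m$ with $m\ne j$. Let $J$ be the set of $\mu\in[\mu^*,\mu^1]$ for which (5) has a $K$-regular solution $x(\mu)$. By Lemma 3.2, distinct $K$-regular pivots on $j$ of type $c$ give distinct $\mu\in J$ with

$$\log_2x_j(\mu)\in\log_2\omega_j+\mathbb Z .$$

Neither $J$ nor $x(\mu)$ depends on $\omega_j$. An interval of length $a$ contains on average $a$ points of a uniformly shifted integer lattice. So the mean number of these pivots over $\omega_j$ is at most

$$\int_J\frac{|\mu x_j'(\mu)|}{x_j(\mu)}\,d\log_2\mu .$$

For all but finitely many $\mu\in J$, differentiating (5) gives $\mu x'(\mu)=\sum_{i\in H\cup\{j\}}u^i$. By (7) and (9), the integrand is at most

$$1+\sqrt{K/(2c)}\sum_{i\ne j}Y_i .$$

Now average over the other $\omega_m$, use Lemma 3.3, and sum over $j$ and $c$. The result is at most

$$n\Big(2+(n-1)\big(\tfrac1{\sqrt2}+\tfrac12\big)\sqrt K\Big)L'\le2n^2\sqrt K\,L'.\qquad\square$$

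Taking $K=1+4\kappa$ proves the pivot bound in Theorem 2.1, and hence termination with probability one. We next justify the stopping criterion by adapting Lemma 3.3 of [15].

**Lemma 3.5** *Let $x,z\ge0$ and $r=z-Mx-q\ge0$. Suppose that $r_j=\eta x_j$ whenever $x_j<2\rho$. If (LCP) has a solution $(x^*,z^*)$ with $\|x^*\|_\infty\le\rho$, then*
$$\rho\|r\|_1\le(1+4\kappa)(x^Tz+n\mu^*).$$

**Proof:** Let $u=x-x^*$, so that $Mu=z-z^*-r$. Since $x_j^*z_j^*=0$ and $u_j\ge x_j-\rho$,

$$u_j(Mu)_j\le x_jz_j-\rho r_j+(2\rho-x_j)r_j .$$

The last term is nonpositive if $x_j\ge2\rho$. Otherwise it equals $\eta x_j(2\rho-x_j)\le\eta\rho^2\le\mu^*$. Therefore (1) gives

$$0\le\sum_ju_j(Mu)_j+4\kappa\sum_j\big(u_j(Mu)_j\big)^+\le(1+4\kappa)(x^Tz+n\mu^*)-\rho\|r\|_1.\qquad\square$$

The iterates satisfy these hypotheses, because $z\ge w$ and $z_j=w_j$ unless $x_j=\omega_j\ge2\rho$. So (2) excludes solutions from the box. If $\mu=\mu^*$ and (2) fails, then $x^Tz\le2n\mu^*\le\epsilon$ and $\rho\|r\|_1\le3n(1+4\bar\kappa)\mu^*\le\rho\epsilon_p$. This completes the proof of Theorem 2.1.

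**Proof of Corollary 2.2:** A solvable problem has a solution at a vertex of its feasible region. So we can fix an integer $\rho=2^{O(L)}$ such that the box contains a solution if any exists. Let $\delta=\sqrt{2\mu^*}$. From the last iterate, form a system in $\tilde x\ge0$ and $\tilde z=M\tilde x+q$ by imposing

- $\tilde x_j=0$ and $\tilde z_j\ge0$ if $x_j\le\delta$;
- $\tilde x_j\ge2\rho$ and $\tilde z_j\le0$ if $w_j<0$;
- $\tilde z_j=0$ in the remaining case, where $0\le w_j\le\delta$.

Write this integral system as $G\tilde x\ge h$. The last iterate satisfies $Gx\ge h-2\delta e$, where $e=(1,\dots,1)^T$.

Starting from $x$, Gaussian elimination finds a vertex of the relaxed system. The basic solution $\tilde x$ of $G\tilde x\ge h$ with the same basis violates each constraint by at most $2^{O(L)}\delta$. By Cramer's rule, a nonzero violation is at least $2^{-O(L)}$. For suitable $\mu^*=2^{-O(L)}$ there is thus no violation.

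If $\tilde z\ge0$, we have a solution. Otherwise, a solution $(x^*,z^*)$ in the box would give $(\tilde x_j-x_j^*)(\tilde z_j-z_j^*)\le0$ for every $j$, strictly where $\tilde z_j<0$. This contradicts (1). Finally, $L'=O(L)$. □

## 4 An $O(n\sqrt{1+\kappa}\,L')$-iteration variant

We save a factor $n$ by replacing the staircases with polygons of negative slope. The path parameter is now $\nu$, whose square plays the part of $\mu$. Given $\tau_j,\beta_j,\omega_j>0$, consider the polygon

$$\min_{l\in\mathbb Z}\ \tfrac12\big(2^l\tau_jx_j+2^{-l}w_j/\tau_j\big)=\beta_j\nu,\qquad x_j,w_j>0. \tag{10}$$

Let $C_j(\nu)$ consist of its part with $x_j\le\omega_j$ and the downward vertical ray from the end of that part. This is a nonincreasing curve, and each piece satisfies one linear equation in $(x_j,w_j,\nu)$.

**Algorithm B**

**Step 1:** Draw $U_j,V_j,V_j'$ independently and uniformly from $(0,1)$. Let $\tau_j=2^{U_j}$, $\omega_j=2\rho/V_j$ and $\beta_j=(V_j')^{1/4}$. Assign every index to its ray, and start at
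$$\nu^1=\sqrt{2\mu^1}\,\max_j\frac{\omega_j}{2\rho}\,\max_j\frac1{\beta_j}.$$

**Step 2:** Solve the $n$ equations of the assigned pieces for $x$, as an affine function of $\nu$.

**Step 3:** Decrease $\nu$ until it reaches $\nu^*=\sqrt{\mu^*}$ or some pair is about to leave its piece. In the latter case, assign the adjacent piece to that index and go to Step 2.

**Step 4:** Let $z_j$ be the ordinate of the polygon (10) at $x_j$. Evaluate (2) and stop.

A change of piece, which we again call a pivot, alters one equation. It costs $O(n^2)$ operations by a rank-one update. The end of each ray is piecewise linear in $\nu$, with one break for each halving of $\nu$. We count these breaks as iterations too.

**Theorem 4.1** *Let $M\in P_*(\kappa)$. With probability one, Algorithm B is well defined and terminates. The expected number of iterations is $O(n\sqrt{1+\kappa}\,L')$. The last two assertions of Theorem 2.1 hold for its output.*

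Put $t=\ln\nu$, and let a dot denote $d/dt$. For $x_j,w_j>0$, use the coordinates

$$\lambda_j=\tfrac12\ln(x_jw_j)-t,\qquad h_j=\tfrac12\ln(w_j/x_j).$$

Equation (10) becomes

$$\lambda_j+g(h_j-\ln\tau_j)=\ln\beta_j,\qquad g(v)=\min_{l\in\mathbb Z}\ln\cosh(v-l\ln2). \tag{11}$$

Here $0\le g\le g_0=\frac12\ln\frac98$ and $|g'|\le\frac13$, and the kinks are the points where $g=g_0$. In particular,

$$\tfrac89\beta_j^2\nu^2\le x_jw_j\le\beta_j^2\nu^2\quad\text{on the polygon}. \tag{12}$$

By (12) and the definition of $\mu^1$, the point $x=\omega$ has every pair on its ray for all $\nu\ge\nu^1$. Lemma 3.1 makes the systems in Step 2 nonsingular and the solution for each $\nu$ unique.

Ties have probability zero. Indeed, being on a piece expresses one of $\tau_j,\beta_j,\omega_j$ as a smooth function of $(\nu,x)$ and the other two. Being at a kink, or at the end of the ray, determines one more. Two such events at once would make $n+2$ of the random numbers smooth functions of the others and of $n+1$ variables. The second paragraph of the proof of Lemma 3.2 then shows that $\nu$ decreases strictly.

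Let $F$ denote the set of indices with $x_j<\omega_j$.

**Lemma 4.2** *At almost every point of the path,*
$$\sum_{j\in F}|\dot h_j|\le2\Big((1+4\kappa)\,n\sum_j\beta_j^{-2}\Big)^{1/2}.$$

**Proof:** For $j\notin F$ we have $\dot x_j=0$ almost everywhere. For $j\in F$, (11) gives $|\dot\lambda_j|\le|\dot h_j|/3$, and so

$$\frac{\dot x_j\dot w_j}{x_jw_j}=(1+\dot\lambda_j)^2-\dot h_j^2\le\tfrac32-\tfrac23\dot h_j^2 .$$

Apply (1) to $\bar M$ and $\dot x$, and use (12) with $\beta_j\le1$. We obtain

$$\tfrac23\cdot\tfrac89\sum_{j\in F}\beta_j^2\dot h_j^2\le\tfrac32(1+4\kappa)n .$$

The Cauchy-Schwarz inequality finishes the proof. □

**Lemma 4.3** *The expected number of pivots on index $j$ is at most*
$$E\int_{\{t\ge\ln\nu^*:\ j\in F\}}\big(1+\tfrac{10}3|\dot h_j|\big)\,dt .$$

**Proof:** First consider pivots at the end of the ray. Fix all random numbers except $\omega_j$, and let $\tilde x(\nu)$ solve the system in which $C_j$ is replaced by the whole polygon, wherever a solution exists. This path is independent of $\omega_j$. It agrees with the true path when $\tilde x_j<\omega_j$, and the pivots occur where $\tilde x_j=\omega_j$.

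The density of $\ln\omega_j$ at $\ln a$ is at most $\Pr(\omega_j>a)$. So the mean number of these pivots is at most

$$\int\Pr(\omega_j>\tilde x_j)\,|d\ln\tilde x_j|=E\int_{j\in F}|1+\dot\lambda_j-\dot h_j|\,dt\le E\int_{j\in F}\big(1+\tfrac43|\dot h_j|\big)\,dt .$$

Next consider pivots at kinks. Fix all random numbers except $\tau_j$ and $\beta_j$. Take all $(\nu,x)$ with $\nu\ge\nu^*$, $0<x_j<\omega_j$, $w_j>0$, and every other pair on its curve. Locally this set is a finite union of polyhedra of dimension at most two.

By Lemma 3.1(b), $x_j$ and $w_j$ increase together when $t$ is fixed. Hence $h_j$ is a piecewise smooth function $h(\lambda,t)$ of $\lambda=\lambda_j$ and $t$ on a plane set $\Omega$, and $|h_\lambda|\le1$. The parts of dimension less than two contribute nothing to the averages below.

A kink is met on the line $\lambda=\ln\beta_j-g_0$, at a point where $h$ belongs to a uniformly shifted lattice of spacing $\ln2$. The density of $\ln\beta_j$ is $\varphi(v)=4e^{4v}$ for $v\le0$, and zero otherwise. Averaging over $\tau_j$ and then over $\beta_j$ bounds the mean number of these pivots by

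$$\frac1{\ln2}\iint_\Omega\varphi(\lambda+g_0)\,|h_t|\,d\lambda\,dt. \tag{13}$$

For fixed $\tau_j$, the true path within $\Omega$ is the level set $\Phi=\ln\beta_j$ of $\Phi=\lambda+g(h-\ln\tau_j)$. We have $\Phi_\lambda=1+g'h_\lambda\ge\frac23$, and $\dot h_j=h_t/\Phi_\lambda$ along the level set. The map $(\lambda,t)\mapsto(\Phi,t)$ is injective by Lemma 3.1(a). Changing variables shows that the mean over $\beta_j$ of $\int_{j\in F}|\dot h_j|\,dt$ equals

$$\iint_\Omega\varphi(\Phi)\,|h_t|\,d\lambda\,dt .$$

Since $\lambda\le\Phi\le\lambda+g_0$, we have $\varphi(\lambda+g_0)\le(9/8)^2\varphi(\Phi)$. As $(9/8)^2/\ln2<2$, the quantity (13) is at most $2E\int_{j\in F}|\dot h_j|\,dt$. Adding the two bounds proves the lemma. □

**Proof of Theorem 4.1:** The set $F$ is empty for $\nu\ge\nu^1$. Let $T=\ln(\nu^1/\nu^*)$. By the two lemmas, the expected number of iterations is

$$O\Big(E\Big[(1+T)\Big((1+\kappa)\,n\sum_j\beta_j^{-2}\Big)^{1/2}\Big]\Big).$$

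We have $E\beta_j^{-2}=2$. Also, $T$ is $O(L')$ plus two maxima of $n$ exponential variables with means $1$ and $1/4$. Since $L'\ge\log_2(16n)$, it follows that $ET^2=O(L'^2)$. The Cauchy-Schwarz inequality gives the stated bound.

The output has $x_jz_j\le\mu^*$ and satisfies the hypotheses of Lemma 3.5. The remaining assertions follow as in Section 3. □

## 5 The square root cannot be lowered

The example iterates a tent map, as is customary in exponential examples for pivoting.

**Theorem 5.1** *For every $m\ge1$ there is an (LCP) in variables $x_0,\dots,x_m$ whose matrix is a P-matrix in $P_*(\kappa)$ with $\sqrt{1+4\kappa}=38\cdot2^{m-1}$, and which has the following property. Suppose that a polygonal path of feasible points keeps $x_jz_j\le1$ for all $j$, and that it leads from $x_0z_0\ge1/2$ to $x_0z_0\le1/8$. Then it has at least $2^{m-1}=\sqrt{1+4\kappa}/38$ segments.*

**Proof:** Let $a_j=7(4/3)^{m-j}-6$, so that $a_m=1$ and $a_j=\frac34(a_{j-1}-2)$. Put $\gamma_1=b_1=4a_1$. For $j\ge2$, put $\gamma_j=\frac32$ and $b_j=\frac34(a_{j-1}+2)$. Define $z=Mx+q$ recursively by

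$$z_0=x_0,\qquad x_j-z_j=\gamma_j(x_{j-1}+z_{j-1})-b_j\quad(1\le j\le m).$$

The matrix $M$ is triangular with unit diagonal, so it is a P-matrix.

Given $u$, let $\pi_j=4u_j(Mu)_j$ and $\alpha_j=u_j-(Mu)_j$. Then

$$\alpha_0=0,\qquad\alpha_j^2=\gamma_j^2(\alpha_{j-1}^2+\pi_{j-1}),\qquad\pi_j^-\le\alpha_j^2 .$$

All $\gamma_j$ are at least $1$, so $\alpha_j^2\le(\gamma_1\cdots\gamma_j)^2\sum_i\pi_i^+$. Moreover $\gamma_1\cdots\gamma_m\le28\cdot2^{m-1}$. Summing the geometric series gives

$$\sum_j\pi_j^-\le\tfrac95\cdot28^2\cdot4^{m-1}\sum_j\pi_j^+\le38^2\cdot4^{m-1}\sum_j\pi_j^+ .$$

Let $y_j=x_j-z_j$. Along the path, $x_0+z_0$ falls from at least $\sqrt2$ to at most $1/\sqrt2$. So $y_1$ crosses the interval $[-a_1,a_1]$.

For $j\ge2$, if $|y_{j-1}|\ge a_{j-1}$, then $x_{j-1}+z_{j-1}\ge a_{j-1}$ and $y_j\ge a_j$. If $y_{j-1}=0$, then $x_{j-1}+z_{j-1}\le2$ and $y_j\le-a_j$. Thus each crossing by $y_{j-1}$ forces two crossings by $y_j$. Therefore $y_m$ changes sign at least $2^{m-1}$ times, and a segment allows only one change. □

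Run our algorithms on this example with $\eta=0$, $\mu^*\le1/16$ and large $\rho$. The conditions $x_j>0$ and $x_jw_j\le1$ bound $x_0,x_1,\dots$ in turn, independently of $\rho$. So no pair is on its ray once $\mu\le1/2$ or $\nu\le1$.

The theorem then applies to Algorithm A between $\mu=1/2$ and $\mu=1/16$. It applies to Algorithm B between $\nu^2=1$ and $\nu^2=1/8$ whenever $\beta_0\ge3/4$, an event of probability more than $1/2$.

Now take a direct sum of $n/(m+1)$ copies, with $m\ge2$. It lies in the same class $P_*(\kappa)$, and each copy needs its own pivots. Both algorithms therefore make an expected $\Omega(n\sqrt{1+\kappa}/\log(1+\kappa))$ pivots. With fixed tolerances we can take $L'=O(m+\log n)$. Hence Theorem 4.1 is sharp up to logarithmic factors, and Theorem 2.1 has the right exponent of $\kappa$.

## 6 Unknown row scalings

Positive row scalings preserve the solutions $x$ of (LCP), but they can reduce the handicap exponentially. Following the aim of [5], we let the algorithm find a good scaling. Condition (8) involves only two indices, so a doubling rule suffices. Pairwise ratios are used in a similar way for linear programming in [3].

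Suppose that we know $\kappa^*\ge0$ and $\chi\ge1$, and that some unknown $d^*\in[1,\chi]^n$ satisfies $\operatorname{diag}(d^*)^{-1}M\in P_*(\kappa^*)$. Let $K^*=1+4\kappa^*$. Then $M\in P_*(\bar\kappa)$ with $1+4\bar\kappa=\chi K^*$. Use this $\bar\kappa$, and divide $\mu^*$ by $\chi$ before choosing $\eta$, $\mu^1$ and $L'$.

Start with $d=e$ and $D=\operatorname{diag}(d)$. Run Algorithm A on $D^{-1}\bar M$ and $D^{-1}q$, using $z_j=\max\{w_j,d_j\mu/x_j\}$ and the original data in (2). At each pivot, check whether it is $2K^*$-regular for the scaled matrix. This needs only the diagonal and one row of the inverse matrix of (6), so it costs $O(n^2)$ operations. If a pivot on $j$ fails the check, double $d_j$ and restart with new random numbers.

**Theorem 6.1** *Under the assumption above, this algorithm makes an expected number of at most*
$$(1+n\log_2\chi)\big(1+2n^2\sqrt{2K^*}\,L'\big)$$
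*pivots. The last two assertions of Theorem 2.1 hold for its output.*

**Proof:** We claim that $d\le d^*$ throughout. A failed check gives an index $i$ and a vector $u$ whose products $\pi_m=u_m(\bar Mu)_m$ vanish for $m\ne i,j$ and satisfy

$$\pi_i>0,\qquad-\pi_j/d_j>2K^*\pi_i/d_i .$$

The matrix $\operatorname{diag}(d^*)^{-1}\bar M$ belongs to $P_*(\kappa^*)$, so $-\pi_j/d_j^*\le K^*\pi_i/d_i^*$. Together these give $d_j^*/d_j>2d_i^*/d_i\ge2$. Doubling $d_j$ thus preserves the claim.

There are consequently at most $n\log_2\chi$ restarts. In each run, every pivot but possibly the last is $2K^*$-regular. Lemma 3.4 bounds their expected number, conditionally on the earlier runs. Finally, $x_jz_j\le2\chi\mu$, and Lemma 3.5 gives the assertions on the output as before. □

In particular, one may take $\kappa^*=0$ whenever some positive row scaling of $M$ is positive semidefinite. For the matrix of Theorem 5.1, the choice $d_j^*=(\gamma_1\cdots\gamma_j)^2$ gives $\kappa^*=0$ and $\log\chi=O(m)$. The restart rule therefore solves that example in an expected polynomial number of pivots.
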